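\documentclass[preprint,1p,times]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\SPEC}{\mathrm{SPEC}}
\newcommand{\hgt}{\mathrm{ht}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newproof{proof}{Proof}
\newproof{proofmain}{Proof of Theorem~\ref{thm:main}}
\newproof{proofreach}{Proof of Theorem~\ref{thm:reach}}

\begin{document}

\begin{frontmatter}

\title{Supervisory Control Is Undecidable\\ for Every Unobservable Non-Regular Plant Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A basic question about supervisory control under partial observation is how far beyond finite automata it can be made algorithmic. The known negative answers concern particular models, such as pushdown automata. In this paper, we fix an arbitrary prefix-closed language $X$ as a plant component with unobservable events, and we take as input only a finite automaton composed with it. We prove that the existence of a nonblocking supervisor is decidable if and only if $X$ is regular. For every non-regular $X$, the problem is $\Sigma^1_1$-complete relative to $X$, and its deadlock-free variant is $\Pi^0_1$-complete relative to $X$. If some events of $X$ are observable, nonblocking control remains undecidable whenever the unobservable reach of the component is unbounded. For finite plants and a fixed deterministic context-free specification whose events may be unobservable, nonblocking control is again decidable exactly in the regular case. This last result does not extend to arbitrary specifications.
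\end{abstract}
\end{frontmatter}

\section{Introduction}
Supervisory control of discrete-event systems~\cite{CL} is effective for plants modeled by finite automata, even under partial observation~\cite{YL}. Many plants, however, contain a buffer, a stack, or a counter with no natural bound. One would therefore like to have a class of non-regular models that is closed under composition with finite automata and for which supervisors can still be computed, directly or by means of an abstraction.

The candidates have so far been examined one at a time. Griffin~\cite{Gri} studied observability for pushdown systems. Masopust proved that controllability is undecidable for two deterministic context-free languages~\cite{MasC}. He also proved that observation consistency, a condition introduced for hierarchical control in~\cite{Bou}, is undecidable for linear, deterministic context-free plants~\cite{Mas}. The latter result was extended to one-turn deterministic pushdown automata~\cite{KM} and recently to finite automata~\cite{MKMJ}. Observation consistency thus does not separate regular plants from non-regular ones, and it remains to ask whether the control problem itself does. Related problems with imperfect information are undecidable for pushdown systems with a hidden stack~\cite{ALMSV}, whereas energy games with a hidden counter and a given initial credit are decidable~\cite{DDGRT}. Such results leave open the possibility that some other, carefully restricted kind of infinite memory is harmless in a plant.

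In this paper, we prove that no such kind of memory exists if its events may be unobservable. We fix one prefix-closed language $X$ and consider the plants $G\parallel X$, where $G$ is a finite automaton. If the events of $X$ are unobservable, then nonblocking control and deadlock-free control are decidable exactly when $X$ is regular, and we determine their degrees for every non-regular $X$ (Theorem~\ref{thm:main}). Nothing is assumed about how $X$ is generated. The same construction shows that parameterized nonblocking control is undecidable for every infinite family of unobservable components over a common alphabet (Corollary~\ref{cor:fam}). For a partially observable component, nonblocking control is undecidable as soon as unobservable events can move the component through unboundedly many states (Theorem~\ref{thm:reach}). Finally, for finite plants and a fixed high-level specification with possibly unobservable events, nonblocking control is undecidable for every non-regular deterministic context-free specification (Theorem~\ref{thm:spec}), but not for every non-regular specification (Theorem~\ref{thm:diag}).

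The closest earlier result is due to Zetzsche, Kuske, and Lohrey~\cite{ZKL}: from any non-regular language, Boolean operations and rational transductions generate the whole arithmetical hierarchy (see~\cite{BKSZ} for infinite words). From them we take the idea of counting with Myhill--Nerode classes. Their construction nests complementations and transductions, which a control problem does not offer. Along any behavior of a plant, the component runs only once and is never reset. We show that the uncertainty of the supervisor makes up for this.

\section{Preliminaries and definitions}
We use the standard notation of supervisory control~\cite{CL}. A {\em generator\/} $G$ over an alphabet $\Sigma$ is a deterministic finite automaton with a partial transition function; its generated and marked languages are $L(G)$ and $L_m(G)$. The sets of controllable, uncontrollable, and observable events are $\Sigma_c$, $\Sigma_u=\Sigma\setminus\Sigma_c$, and $\Sigma_o$. For a subalphabet $\Delta\subseteq\Sigma$, we use the natural projections $P:\Sigma^*\to\Sigma_o^*$ and $A:\Sigma^*\to\Delta^*$.

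A {\em plant\/} consists of a nonempty prefix-closed language $L\subseteq\Sigma^*$ and a marked language $L_m\subseteq L$. A {\em supervisor\/} is a map $S:\Sigma_o^*\to2^\Sigma$ whose values contain $\Sigma_u$. It is {\em finite-state\/} if it is computed by a finite automaton. The closed-loop language $L(S)$ is the least language that contains $\eps$ and contains $se$ whenever $s\in L(S)$, $se\in L$, and $e\in S(P(s))$. The supervisor is {\em nonblocking\/} if every string of $L(S)$ is a prefix of a string of $L(S)\cap L_m$. It is {\em deadlock-free\/} if every string of $L(S)$ is a proper prefix of a string of $L(S)$.

The {\em residual\/} of $X\subseteq\Delta^*$ by a string $x$ is $x^{-1}X=\{y\mid xy\in X\}$. We write $x\equiv x'$ if $x$ and $x'$ have the same residual. A language is regular if and only if it has finitely many residuals.

A {\em counter machine\/} is a finite deterministic program with finitely many counters, initially zero. It can increment a counter, decrement a positive counter, test a counter for zero, and halt. It is {\em clocked\/} if an extra counter counts its other steps, so that this counter is unbounded unless the machine halts. Halting is undecidable for clocked counter machines~\cite{Min}. An {\em oracle machine\/} has, in addition, a query register that can be erased, extended by a letter of $\Delta$, and tested for membership in $X$. Such machines simulate Turing machines with oracle $X$. A {\em nondeterministic\/} oracle machine can also branch and emit a {\em signal}. A computation is {\em good\/} if it halts or signals infinitely often.

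We write $\Pi^0_1(X)$ and $\Sigma^1_1(X)$ for the usual classes relative to the oracle $X$~\cite{Rog}; completeness refers to computable many-one reductions. Non-halting of deterministic oracle machines is $\Pi^0_1(X)$-hard. The existence of a good computation of a nondeterministic oracle machine is $\Sigma^1_1(X)$-hard, cf.~\cite{Har}. Indeed, every $\Sigma^1_1(X)$ set has the form $\{e\mid\exists f\,\forall n\;R(e,f(0),\ldots,f(n))\}$ with $R$ decidable relative to $X$. The machine guesses the values of $f$ one by one, signals after each successful test of $R$, and loops silently after an unsuccessful one.

\section{Control with a fixed language}
A {\em component\/} is a nonempty prefix-closed language $X\subseteq\Delta^*$. For a generator $G$ over $\Sigma\supseteq\Delta$, the plant $G\parallel X$ is given by $L=L(G)\cap A^{-1}(X)$ and $L_m=L_m(G)\cap A^{-1}(X)$.

\begin{definition}[Fixed component]
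Let $X\subseteq\Delta^*$ be a component, and let $\Delta_o\subseteq\Delta$. An instance consists of a generator $G$ over some $\Sigma\supseteq\Delta$ and of sets $\Sigma_c,\Sigma_o\subseteq\Sigma$ with $\Sigma_o\cap\Delta=\Delta_o$. The problem $\NB(X,\Delta_o)$ asks whether $G\parallel X$ has a nonblocking supervisor. The problem $\DF(X,\Delta_o)$ asks whether it has a deadlock-free supervisor.
\end{definition}

A regular safety specification can be included in $G$ by sending its violations to an unmarked state with no outgoing transitions. We denote such a state by $\bot$, and we put $\Delta_{uo}=\Delta\setminus\Delta_o$.

\begin{definition}[Fixed specification]
Let $K\subseteq\Delta^*$. The problem $\SPEC(K)$ asks, given a generator $G$ over some $\Sigma\supseteq\Delta$ and arbitrary sets $\Sigma_c,\Sigma_o\subseteq\Sigma$, whether the finite plant $G$ has a nonblocking supervisor $S$ with $A(L(S)\cap L_m(G))\subseteq K$.
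\end{definition}

The following decidable cases are obtained by known methods; see~\cite{YL} for finite plants. We include the argument for completeness.

\begin{theorem}\label{thm:known}
The problems $\NB(X,\Delta_o)$ and $\DF(X,\Delta_o)$ are decidable if $X$ is regular, and also if $X$ is deterministic context-free and $\Delta_o=\Delta$. The problem $\SPEC(K)$ is decidable for regular $K$, uniformly in an automaton for $K$.
\end{theorem}
\begin{proof}
In the first case, absorb $X$ into $G$ and put $U=\Sigma_o^*$. In the second case, put $U=\{o\in\Sigma_o^*\mid A(o)\in X\}$. The tree $\Sigma_o^*$ with the deterministic context-free predicate $U$ has a decidable monadic second-order theory~\cite{MS,CW}. A supervisor is a tuple of subsets of this tree, one for each event. The closed-loop continuations of a string $s$ depend only on the pair formed by $P(s)$ and the state of $G$ after $s$. The one-step relation on these pairs is definable from $U$ and the supervisor, and hence so is its reflexive and transitive closure. Both problems are therefore expressed by sentences.

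For $\SPEC(K)$, let $G$ track a complete deterministic automaton for $K$. Add a transition to $\bot$, under a new uncontrollable event, from each marked state at which this automaton rejects, and ask for a nonblocking supervisor.
\qed\end{proof}

\section{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $X$ be any non-regular component. Then $\NB(X,\emptyset)$ is $\Sigma^1_1(X)$-complete and $\DF(X,\emptyset)$ is $\Pi^0_1(X)$-complete. The variant of $\NB(X,\emptyset)$ that asks for a finite-state supervisor is undecidable as well. All the lower bounds hold for instances with $\Sigma_c\subseteq\Sigma_o$.
\end{theorem}

The proof has two parts. We first show that one unobserved copy of $X$ can act as any finite number of copies that can be duplicated and reset. We then show that two copies of a non-regular language can act as a counter.

A {\em program\/} is a finite flowchart with registers $r_0,\ldots,r_k$ that hold strings over $\Delta$. Initially, all registers hold $\eps$, and $r_0$ is never modified. Each location carries one of the following instructions:
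\begin{itemize}
\item an assignment $r:=r'$ with $r\ne r'$, or $r:=ra$ with $a\in\Delta_{uo}$;
\item a test whether the content of $r$ belongs to $X$;
\item a choice among one or more successors, which belongs either to the supervisor or to the environment;
\item a stop, which has no successor.
\end{itemize}
Some stops and some choices of the environment are {\em marked}. A {\em play\/} is a finite path from the initial location that respects the outcomes of the tests. A {\em strategy\/} is a nonempty prefix-closed set $T$ of plays such that, if a play of $T$ does not end at a choice of the supervisor, then all plays extending it by one step are in $T$. The strategy is {\em nonblocking\/} if each of its plays is a prefix of a play of $T$ that ends at a marked location. It is {\em deadlock-free\/} if each of its plays has a proper extension in $T$.

\begin{lemma}\label{lem:prog}
From a program, one can construct an instance $G$ with $\Sigma_c\subseteq\Sigma_o$ such that the following holds for every component $X\subseteq\Delta^*$. The plant $G\parallel X$ has a nonblocking (deadlock-free) supervisor if and only if the program has a nonblocking (deadlock-free) strategy. A finite strategy yields a finite-state supervisor.
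\end{lemma}
\begin{proof}
The plant secretly impersonates one register. The supervisor has to announce which registers hold strings of $X$, and it cannot lie about any of them because it does not know which one is impersonated.

We first define a finite graph $B$. Its nodes are the pairs $(\ell,V)$, where $\ell$ is a location and $V$ is the set of registers announced to be in $X$. The initial node $b_0$ consists of the initial location and all registers. The edges follow the flowchart in this way:
\begin{itemize}
\item For $r:=r'$, there is one edge. It puts $r$ into $V$ if $r'\in V$ and removes $r$ from $V$ otherwise.
\item For $r:=ra$ with $r\in V$, there is a {\em yes-edge}, which keeps $V$, and a {\em no-edge}, which removes $r$. If $r\notin V$, there is one edge, which keeps $V$.
\item A test of $r$ has one edge, selected by whether $r\in V$. A choice has one edge for each successor. These edges keep $V$.
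\end{itemize}
A path from $b_0$ determines the contents of the registers. Call it {\em truthful\/} if, after each of its prefixes, $V$ is the set of registers whose content is in $X$. Since $X$ is prefix-closed, truthfulness can be lost only by taking the wrong one of a yes-edge and a no-edge. We can thus identify truthful paths with plays.

Every edge of $B$ becomes a new observable event. The controllable events are the yes-edges, the no-edges, and the edges of the supervisor's choices. A {\em role\/} is a register or the symbol $*$. For each role $\rho$, we add an unobservable event $\tau_\rho$.

The states of $G$ are an initial state $\iota$, the state $\bot$, the pairs $(b,\rho)$ with $b=(\ell,V)$ and $\rho\in V\cup\{*\}$, and the corresponding pairs $(t,\rho)$ for the edges $t$ leaving $b$. The marked states are the pairs $(b,\rho)$ whose location is marked. There are transitions $\iota\xrightarrow{\tau_\rho}(b_0,\rho)$ and $(b,\rho)\xrightarrow{t}(t,\rho)$. If $t$ leads to $b'$, the transitions from the states $(t,\rho)$ are the following.
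\begin{enumerate}
\item If $t$ executes $r:=r'$, then $(t,r)\xrightarrow{\tau_*}(b',*)$, $(t,r')\xrightarrow{\tau_r}(b',r)$, and $(t,r')\xrightarrow{\tau_{r'}}(b',r')$, whenever the source state exists.
\item If $t$ is the yes-edge of $r:=ra$, then $(t,r)\xrightarrow{a}(b',r)$.
\item If $t$ is the no-edge of $r:=ra$, then $(t,r)\xrightarrow{a}\bot$ and $(t,r)\xrightarrow{\tau_*}(b',*)$.
\item From every other state $(t,\rho)$, there is the single transition $(t,\rho)\xrightarrow{\tau_\rho}(b',\rho)$.
\end{enumerate}

Let $o$ be a truthful path ending in $b=(\ell,V)$. We claim:
\begin{itemize}
\item[(a)] Every $s\in L$ with $P(s)=o$ ends in a state $(b,\rho)$, or can be extended in $L$ to such a state by one unobservable event.
\item[(b)] For each $\rho\in V\cup\{*\}$, some $s\in L$ with $P(s)=o$ ends in $(b,\rho)$. If $\rho$ is a register, then $A(s)$ is the content of $\rho$ for every such $s$.
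\end{itemize}
Both claims hold for the empty path, and we proceed by induction. Rule~4 changes neither the role nor $A(s)$. After $r:=r'$, the role $r$ is entered exactly from the role $r'$, with $A(s)$ unchanged. After a truthful yes-edge, the component allows $a$ in the role $r$, and $a$ is appended to $A(s)$. After a truthful no-edge, the component does not allow $a$, so only $\tau_*$ can occur. This proves the claims.

Suppose now that $o$ is truthful and $ot$ is not, where $t$ executes $r:=ra$. Take $s$ ending in $(b,r)$ as in (b). If $t$ is a yes-edge, then $st$ is unmarked and has no continuation in $L$. If $t$ is a no-edge, then $sta\in L$ ends in $\bot$.

For a supervisor $S$, let $T_S$ be the set of paths from $b_0$ along which $S$ enables every edge. As $\Sigma_c\subseteq\Sigma_o$, we have $L(S)=\{s\in L\mid P(s)\in T_S\}$. Let $S$ be nonblocking or deadlock-free. By the previous paragraph, all paths of $T_S$ are truthful. By (b), $T_S$ inherits the respective property from $S$. It is a strategy, because uncontrollable edges are always enabled, and at an assignment, which is unmarked, some edge has to be enabled.

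Conversely, for a strategy $T$, put $S(o)=\Sigma_u\cup\{t\mid ot\in T\}$. Then $T_S=T$. By (a), every $s\in L(S)$ can be continued along every extension of $P(s)$ in $T$, up to a state of the form $(b,\rho)$. Hence $S$ is nonblocking (deadlock-free) if $T$ is. If $T$ is finite, then $S$ is finite-state.
\qed\end{proof}

For a pair of strings $p=(x,x')$ and a letter $a$, put $pa=(xa,x'a)$ and
\[
d(p)=\min\{\,|y| \mid \text{exactly one of $xy$ and $x'y$ belongs to $X$}\,\}\in\N\cup\{\infty\}.
\]
This number will be the value of a counter. We use the convention $\infty\pm1=\infty$. The next lemma goes back to Moore~\cite{Moo}.

\begin{lemma}\label{lem:d}
If $d(p)>0$, then $\min_{a\in\Delta}d(pa)=d(p)-1$. If $n\in\N$ is not a value of $d$, then the number of residuals of $X$ is bounded by a function of $n$ and $|\Delta|$. In particular, if $X$ is non-regular, then every natural number is a value of $d$.
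\end{lemma}
\begin{proof}
A string $ay$ separates $p$ if and only if $y$ separates $pa$, which gives the first claim. The finite values of $d$ are therefore closed downward. If $n$ is not a value, then all finite values are smaller than $n$, and so a residual is determined by its strings of length less than $n$.
\qed\end{proof}

\begin{proofmain}
We begin with the upper bounds. The language $L(S)$ is decidable relative to $X$ and $S$. Being nonblocking is thus an arithmetical property of $X$ and $S$, and $\NB(X,\emptyset)$ is in $\Sigma^1_1(X)$. For a given $n$, it is decidable relative to $X$ whether some supervisor avoids deadlock on all strings of length at most $n$, since only finitely many of its values matter. By K\"onig's lemma, a deadlock-free supervisor exists if and only if this holds for all $n$. Hence $\DF(X,\emptyset)$ is in $\Pi^0_1(X)$.

For the lower bounds, we simulate a nondeterministic oracle machine $M$ by a program with two players, Prover and Refuter, and two special locations, Halt and Fail. We decide later which player is the supervisor. Below, $p,q,u,v$ are pairs of registers, and $u,v$ serve only as scratch space. Note that $\Delta_{uo}=\Delta$, and that two tests decide whether $d(p)=0$. A player {\em forces\/} an outcome if he can bring it about in finitely many steps, whatever the other player does.

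\medskip\noindent{\em Comparing two values.} The first subroutine is a race in the manner of stage comparison~\cite{Mos}.
\begin{quote}
$\mathrm{Race}(u,v)$: While $d(u)>0$, repeat the following. If $d(v)=0$, go to Fail. Otherwise, Prover picks a letter $a$ and sets $u:=ua$, and Refuter picks a letter $a'$ and sets $v:=va'$.
\end{quote}
By Lemma~\ref{lem:d}, a player can decrease his value by exactly one in each round if it is finite, and never by more. So if $d(u)\le d(v)$ and $d(u)<\infty$, Prover forces the subroutine to return. If $d(v)<d(u)$, Refuter forces Fail.
\begin{quote}
$\mathrm{Succ}(p,q)$: If $d(q)=0$, go to Fail. Otherwise, Refuter selects one of two branches.\\
(i) Set $u:=p$ and $v:=q$. Refuter appends a letter to $v$. Run $\mathrm{Race}(u,v)$.\\
(ii) Set $u:=q$ and $v:=p$. Prover appends a letter to $u$. Run $\mathrm{Race}(u,v)$.
\end{quote}
This subroutine leaves $p$ and $q$ unchanged. Assume that at least one of $d(p)$ and $d(q)$ is finite. If $d(q)=d(p)+1$, Prover forces a return in both branches. Otherwise, Refuter forces Fail: this is immediate if $d(q)=0$, he selects (i) if $d(q)-1<d(p)$, and he selects (ii) if $d(q)-1>d(p)$.

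\medskip\noindent{\em Simulating the machine.} The subroutine $\mathrm{Write}(q)$ copies $r_0$ to both registers of $q$ and lets Prover append letters to either of them until he decides to return. Each counter $c$ of $M$ is represented by a pair $p_c$. It is initialized by $\mathrm{Write}(p_c)$, followed by a jump to Fail if $d(p_c)>0$. A zero test of $c$ tests whether $d(p_c)=0$, and
\begin{align*}
c:=c+1&\quad\text{becomes}\quad\mathrm{Write}(q);\ \mathrm{Succ}(p_c,q);\ p_c:=q,\\
c:=c-1&\quad\text{becomes}\quad\mathrm{Write}(q);\ \mathrm{Succ}(q,p_c);\ p_c:=q.
\end{align*}
The query register of $M$ is a register of the program. Prover resolves the nondeterminism of $M$. A signal becomes a choice of the environment with one successor, and halting leads to Halt.

Call a play {\em faithful\/} if every call $\mathrm{Succ}(p,q)$ in it satisfies $d(q)=d(p)+1$. We have two facts, valid for every component $X$.
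\begin{itemize}
\item[(P)] Consider a computation of $M$ all of whose counter values are values of $d$. By writing correct pairs, Prover forces the simulation of each of its steps in turn, and Fail is never reached.
\item[(R)] A faithful play simulates a computation of $M$, with $d(p_c)$ as the value of $c$. At the first call that violates faithfulness, one argument is some $p_c$ with a finite value, and so Refuter forces Fail.
\end{itemize}
If $X$ is non-regular, then (P) applies to all computations by Lemma~\ref{lem:d}.

\medskip\noindent{\em The first program.} Let Prover be the supervisor. Let Fail and Halt be stops, and mark Halt and the signals. We show that a nonblocking strategy exists if and only if $M$ has a good computation.

Given a good computation, take all plays in which Prover follows it as in (P). Each of them can be continued to Halt or to a later signal. Conversely, let $T$ be nonblocking. It contains all moves of Refuter and at least one move at each choice of Prover, and it avoids Fail. By (R), all its plays are faithful. Extend the initial play within $T$ to a marked location. If this is a signal, take the next step, which is in $T$, and repeat. We obtain a computation that halts or signals infinitely often.

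By Lemma~\ref{lem:prog}, $\NB(X,\emptyset)$ is $\Sigma^1_1(X)$-hard. Now let $M$ be a counter machine. If it halts, the strategy given by (P) is finite by K\"onig's lemma, and a finite-state nonblocking supervisor exists. If it does not halt, there is no nonblocking supervisor at all. The finite-state variant is therefore undecidable.

\medskip\noindent{\em The second program.} Let $M$ be a deterministic oracle machine, and let Refuter be the supervisor. Let Halt be a stop, and let Fail be a choice of the environment whose only successor is Fail. If $M$ halts, the environment forces Halt by (P), and no strategy is deadlock-free. If $M$ does not halt, the supervisor moves arbitrarily while the play is faithful and forces Fail as soon as it is not. By (R), this strategy avoids Halt, which is the only stop, and so it is deadlock-free. By Lemma~\ref{lem:prog}, $\DF(X,\emptyset)$ is $\Pi^0_1(X)$-hard.
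\qed\end{proofmain}

The generators constructed above do not depend on $X$. This has a consequence for finite components with a parameter, such as a buffer of unspecified capacity.

\begin{corollary}\label{cor:fam}
Fix a family $\mathcal X$ of components over $\Delta$, and let $\Delta_o=\emptyset$. Consider the problem whether $G\parallel X$ has a nonblocking supervisor for some $X\in\mathcal X$, and the problem whether it has one for each $X\in\mathcal X$. Either problem is decidable if and only if $\mathcal X$ is a finite set of regular languages.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:known}. Let $\mathcal X$ not be a finite set of regular languages. Only finitely many languages over $\Delta$ have a given finite number of residuals. By Lemma~\ref{lem:d}, for every $n$ there is thus an $X\in\mathcal X$ for which $0,\ldots,n$ are values of $d$.

Let $M$ be a counter machine. By (P) and (R), the first program has a nonblocking strategy for some $X\in\mathcal X$ if and only if $M$ halts. The second has a deadlock-free strategy for each $X\in\mathcal X$ if and only if $M$ does not halt. Leave all locations of the second program unmarked, and subdivide each edge by a marked choice of the environment with one successor. A strategy is then nonblocking exactly when it is deadlock-free, and Lemma~\ref{lem:prog} completes the proof.
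\qed\end{proof}

\section{Partially observable components}
We now let $\Delta_o$ be arbitrary. The {\em unobservable reach\/} of a string $x\in X$ is the set $\{(xh)^{-1}X\mid h\in\Delta_{uo}^*\}$. It consists of the states of the minimal automaton of $X$ that can be reached after $x$ by unobservable events.

\begin{theorem}\label{thm:reach}
Let $X$ be a component, and let $\Delta_o\subseteq\Delta$. If no natural number bounds the size of the unobservable reach of all $x\in X$, then $\NB(X,\Delta_o)$ is undecidable, even for instances with $\Sigma_c\subseteq\Sigma_o$.
\end{theorem}

For example, let $X$ be an unbounded buffer with one input event and one output event. By Theorems~\ref{thm:known} and~\ref{thm:reach}, $\NB(X,\Delta_o)$ is decidable if and only if both events are observable.

Separating strings may now contain observable events, so the previous race is not available. We use such strings only once, at the end of a play. An {\em extended program\/} differs from a program in two respects. First, all registers initially hold the same string $x\in X$, called the {\em base}. Second, it may contain {\em assertions\/} $r\equiv r'$ and $r\not\equiv r'$ about distinct registers. An assertion is a stop that counts as marked exactly when it is true.

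\begin{lemma}\label{lem:ext}
From an extended program, one can construct an instance $G$ with $\Sigma_c\subseteq\Sigma_o$ such that $G\parallel X$ has a nonblocking supervisor if and only if the program has a nonblocking strategy for some base.
\end{lemma}
\begin{proof}
We extend the generator of Lemma~\ref{lem:prog}. All new events are observable, and the events of $\Delta$ remain uncontrollable. To {\em require\/} $a\in\Delta$ means to enter an unmarked state whose only transition is labeled by $a$. To {\em forbid\/} $a$ means to enter a marked state whose only transition is labeled by $a$ and leads to $\bot$. The former causes blocking if the component cannot execute $a$, and the latter if it can.

Add a new unmarked initial state. From it, for each $a\in\Delta$, a controllable event $\hat a$ requires $a$ and returns, and one more controllable event leads to $\iota$. In this way, the supervisor can spell any base, and a nonblocking supervisor has to complete at least one. From $\iota$ until an assertion is reached, the analysis in Lemma~\ref{lem:prog} applies with this base in place of $\eps$.

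The strings outside $X$ are exactly those with the empty residual. By inserting tests, we may thus assume that an assertion about $r$ and $r'$ is reached only with contents $z,z'\in X$. Let $b$ be the node of such an assertion. For $\rho\notin\{r,r'\}$, the state $(b,\rho)$ is marked and has no transitions. By (b), the states $(b,r)$ and $(b,r')$ are reached with the same observation, and with the component after $z$ and $z'$, respectively. It suffices to continue from these two states so that blocking can be avoided if and only if the assertion is true. If $z\not\equiv z'$, we write $ya$ for a shortest separating string; then $zy$ and $z'y$ both belong to $X$.

For $r\equiv r'$, both states are marked. For each letter, an uncontrollable event asks about that letter and leads to an unmarked state with two controllable answers. The answer {\em yes\/} requires the letter and returns to $(b,\rho)$, and the answer {\em no\/} forbids it. If $z\equiv z'$, correct answers avoid blocking in both roles. Otherwise, let the letters of $ya$ be asked in turn. The supervisor has to answer {\em yes\/} along $y$, and the observations in the two roles remain equal. It then has to enable an answer for $a$, and either answer blocks in one of the roles.

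For $r\not\equiv r'$, both states are unmarked. For each letter $a$, the event $\hat a$ requires $a$ and returns to $(b,\rho)$. For $\sigma\in\{r,r'\}$, a controllable event $(a,\sigma)$ forbids $a$ if $\rho\ne\sigma$; if $\rho=\sigma$, it requires $a$ and ends in a marked state. If $z\not\equiv z'$, the supervisor spells $y$ and then names $a$ and the role that can execute it. If $z\equiv z'$, a nonblocking supervisor would have to allow, in the role $r$, the spelling of some string followed by some event $(a,\sigma)$. The same sequence is then allowed in the role $r'$. As $a$ is possible in both roles or in neither, one of them blocks.
\qed\end{proof}

\begin{proofreach}
For a base $x$, every register holds a string $xh$ with $h\in\Delta_{uo}^*$. Define its {\em height\/} by
\[
\hgt(xh)=\min\{\,|h'|\mid h'\in\Delta_{uo}^*,\ xh'\equiv xh\,\},
\]
and call a minimizing $h'$ a {\em witness}. A prefix of a witness is again a witness. The heights therefore form an initial segment of $\N$, whose supremum we denote by $n_x$. The unobservable reach of $x$ has at most $\sum_{i\le n_x}|\Delta_{uo}|^i$ elements, and so $\sup_xn_x=\infty$.

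For registers $p,q$ and $\eta\in\{-1,0,1\}$, the {\em challenge\/} of the claim $\hgt(p)\le\hgt(q)+\eta$ is the following routine. Two scratch registers $u$ and $v$ are set to $r_0$. The environment appends unobservable letters to $v$ one at a time and stops when it wishes. After each letter, the supervisor has a turn, in which it appends one unobservable letter to $u$ or passes. If $\eta=1$, it has one more turn at the beginning. If $\eta=-1$, its first turn is omitted. When the environment stops after $m$ letters, the supervisor asserts either $v\not\equiv q$ or, provided that $m+\eta\ge0$, $u\equiv p$.

If the claim is true, the supervisor spells a witness for $p$ and then passes. Whenever the environment stops with $v\equiv q$, we have $m+\eta\ge\hgt(q)+\eta\ge\hgt(p)$, and hence $u\equiv p$. A true assertion is thus always available, and this way of playing is nonblocking. If the claim is false, the environment spells a witness for $q$ and stops. Then $v\equiv q$ and $m+\eta<\hgt(p)$, so no true assertion is available.

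Let $M$ be a clocked counter machine. We represent a counter $c$ by the height of a register $p_c$, which is initially zero. At a zero test, the supervisor selects the branch and claims $\hgt(p_c)\le\hgt(r_0)$ or $\hgt(r_0)\le\hgt(p_c)-1$ accordingly. To add $\eta=\pm1$ to $c$, it sets $q:=r_0$, appends any number of unobservable letters to $q$, and claims both $\hgt(q)\le\hgt(p_c)+\eta$ and $\hgt(p_c)\le\hgt(q)-\eta$; then $p_c:=q$ is executed. After each claim, the environment either challenges it or lets the simulation continue. Halting leads to a stop Halt. Apart from true assertions and possibly Halt, no location is marked.

A nonblocking strategy makes only true claims, and it has to allow the completion of each step. It therefore simulates the whole computation of $M$, and all counter values are at most $n_x$. Conversely, assume that all counter values are at most $n_x$, and that Halt is marked or $M$ does not halt. Then the correct simulation is nonblocking, because every step offers a challenge that leads to a true assertion.

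If $n_x=\infty$ for some $x$, leave Halt unmarked. A nonblocking strategy then exists for some base if and only if $M$ does not halt. If all $n_x$ are finite, mark Halt. Since $M$ is clocked and $\sup_xn_x=\infty$, a nonblocking strategy then exists for some base if and only if $M$ halts. In both cases, Lemma~\ref{lem:ext} gives the result.
\qed\end{proofreach}

\section{Non-regular specifications}
A specification is a weaker tool than a component. It can demand that a string belongs to $K$, but never that it does not. For deterministic context-free languages, the boundary is nevertheless the same.

\begin{theorem}\label{thm:spec}
Let $K$ be a deterministic context-free language. Then $\SPEC(K)$ is decidable if and only if $K$ is regular.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:known}, it suffices to consider a non-regular $K$. Jan\v car and \v S\'\i ma~\cite[Lemma~5 and the paragraph after it]{JS} proved that there are then strings $v,x,w,y,z$ and a relation $\sim$ among $=$, $>$, $\le$, $\ne$ such that, for all $m,n\ge0$,
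\[
vx^mwy^nz\in K\quad\text{if and only if}\quad m\sim n.
\]
If $\sim$ is $>$, replace $v$ by $vx$. Put $Z=y^+z$ if $\sim$ is $\ne$, and $Z=\{z\}$ otherwise. Let $W(m,n)=vx^mwy^nZ$. Then $W(m,m)\subseteq K$ for all $m$. For the relations $=$ and $>$, the inclusion $W(m,n)\subseteq K$ implies $n\le m$; we call this the {\em lossy\/} case. For $\le$ and $\ne$, it implies $n\ge m$; this is the {\em gainy\/} case. We adapt the arguments for lossy~\cite{May} and gainy~\cite{DL} counter machines; see~\cite{BGHH} for a related result on one-counter nets.

\medskip\noindent{\em Counter systems.} A {\em counter system\/} is a finite graph with an initial node and counters $c_1,\ldots,c_k$. Each edge has a guard, composed of conditions $c=0$ and $c>0$. It also has a simultaneous update $c:=c'+\eta$ for each counter $c$, where $\eta\in\{-1,0,1\}$ and the guard ensures a nonnegative result. An update that is not mentioned is $c:=c$. Some edges are signals.

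Encode a valuation by a block $c_1^{n_1}\cdots c_k^{n_k}$. Consider the infinite sequences $t_0C_0t_1C_1\cdots$ in which $t_0t_1\cdots$ is a path from the initial node and each block $C_i$ satisfies the guard of $t_i$. A generator $B$ that remembers the last edge can check this format. Such a sequence is a {\em $K$-run\/} if, for each $i$ and each counter $c$, we have $W(m,n)\subseteq K$, where $m$ is the value that $t_i$ computes for $c$ from $C_i$, and $n$ is the value of $c$ in $C_{i+1}$. Every exact run is a $K$-run.

We construct an instance of $\SPEC(K)$ that is solvable if and only if some $K$-run has infinitely many signals. The events of $B$ lie outside $\Delta$ and are controllable and observable. All other events are uncontrollable and unobservable. The generator $G$ starts in a copy of $B$ with no marked states. New events allow it to leave this copy in two ways.
\begin{itemize}
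\item Immediately after a signal, it may execute a fixed string of $K$ and end in a marked state.
\item Immediately after any edge $t_i$, it may start a {\em checker\/} for any update $c:=c'+\eta$ of $t_i$. The checker keeps following $B$ and inserts events of $\Delta$. It executes $v$, and then $x$ after each letter $c'$ of $C_i$, omitting the first $x$ if $\eta=-1$ and adding one if $\eta=1$. After $t_{i+1}$, it executes $w$, and then $y$ after each letter $c$ of $C_{i+1}$. After $t_{i+2}$, it leaves $B$ and runs a trim generator for $Z$, which contains its only marked states.
\end{itemize}
The marked strings of a checker along a given sequence project onto $W(m,n)$.

Given a $K$-run with infinitely many signals, let the supervisor enable exactly its prefixes. Every checker can finish, the main copy can always reach a signal, and all marked strings project into $K$. Conversely, let $S$ solve the instance. Because of the main copy, every string of $B$ enabled by $S$ is a prefix of an enabled string ending with a signal. Because of the checkers, that string has an enabled extension containing two more edges. By repeating both steps, we obtain an enabled infinite sequence with infinitely many signals. No checker along it can be disabled, and so it is a $K$-run.

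\medskip\noindent{\em Attempts.} Let $M$ be a clocked counter machine, and add a budget counter $g$. An {\em attempt\/} checks that the counters of $M$ are zero and runs $M$, taking a unit from $g$ for each increment and returning one for each decrement. It {\em succeeds\/} if $M$ halts, and it {\em overflows\/} if an increment is due while $g=0$. In both cases, it ends by moving all units back to $g$, one at a time. Let $\sigma$ be the sum of $g$ and the counters of $M$. The exact steps of an attempt preserve $\sigma$.

In the lossy case, the system repeats attempts, signals after each success, and is stuck after an overflow. If $M$ halts, an exact run with a large initial budget signals infinitely often. Conversely, $\sigma$ never increases in a $K$-run, and every inexact step decreases it. The run is thus exact from some point on. If it has infinitely many signals, it contains an exact successful attempt, and $M$ halts.

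In the gainy case, the system has one more counter $e$ and is stuck after a success. After an attempt that overflows, it decrements $g$ if $g>0$. If $\sigma=0$, it instead signals and executes $g:=e+1$ and $e:=e+1$. It then starts a new attempt. If $M$ does not halt, every exact attempt overflows, and an exact run signals infinitely often.

Suppose that $M$ halts, with the sum of its counters never exceeding some $n\ge1$, and that a $K$-run has infinitely many signals. Let $\sigma_i$ and $\sigma_i'$, for $1\le i\le j$, be the values of $\sigma$ at the start and at the end of the attempts between the $n$th signal and the next one. As errors only increase counters,
\[
\sigma_1\ge n,\qquad\sigma_i\le\sigma_i'\le\sigma_{i+1}+1\quad(i<j),\qquad\sigma_j=\sigma_j'=0.
\]
For the last $i$ with $\sigma_i\ge n$, we get $\sigma_i=\sigma_i'=n$. This attempt is exact on $g$ and on the counters of $M$, and its budget is $n$. It therefore succeeds and the system is stuck, which is a contradiction.

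The instance is thus solvable exactly when $M$ halts in the lossy case, and exactly when $M$ does not halt in the gainy case.
\qed\end{proof}

In contrast to Theorem~\ref{thm:main}, some assumption on the language is necessary here.

\begin{theorem}\label{thm:diag}
There is a recursive, prefix-closed, non-regular language $K$ for which $\SPEC(K)$ is decidable.
\end{theorem}
\begin{proof}
For $Y\subseteq\N$, put $K(Y)=a^*\cup\{a^nb\mid n\in Y\}$. This language is prefix-closed, and it is regular if and only if $Y$ is ultimately periodic. Effectively enumerate the instances $I_0,I_1,\ldots$ and the ultimately periodic sets $U_0,U_1,\ldots$. We compute ultimately periodic sets $Y_j$ and infinite arithmetic progressions $D_j$ disjoint from them, starting with $Y_0=\emptyset$ and $D_0=\N$.

At stage $j$, let $n_j=\min D_j$. Put $Y'=Y_j$ if $n_j\in U_j$, and $Y'=Y_j\cup\{n_j\}$ otherwise. Split $D_j\setminus\{n_j\}$ into two infinite progressions $D'$ and $D''$. Using Theorem~\ref{thm:known}, decide whether $I_j$ is solvable for $K(Y'\cup D')$. If it is, put $(Y_{j+1},D_{j+1})=(Y'\cup D',D'')$. If it is not, put $(Y_{j+1},D_{j+1})=(Y',D')$.

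The sets $Y_j$ increase and the sets $Y_j\cup D_j$ decrease. Hence $Y=\bigcup_jY_j$ satisfies $Y_j\subseteq Y\subseteq Y_j\cup D_j$ for all $j$. The set $Y$ is recursive because $n_j$ tends to infinity, and it differs from $U_j$ at $n_j$. So $K(Y)$ is recursive and non-regular. At stage $j$, a positive answer gives $Y'\cup D'\subseteq Y$, and a negative one gives $Y\subseteq Y'\cup D'$. Since enlarging a specification preserves solvability, the answer computed at stage $j$ is also the answer to $I_j$ for $K(Y)$.
\qed\end{proof}

\section{Conclusion}
We have shown that the regular languages are exactly the unobservable components for which nonblocking or deadlock-free control is decidable. Consequently, if arbitrary sets of observable events are allowed, no class of plants that is effectively closed under composition with generators has a decidable control problem of either kind, unless all its plants generate regular languages. A decidable theory of non-regular plants has to restrict the composition or the observation. If it restricts only which events of the component are observable, then nonblocking control requires a bounded unobservable reach.

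Two questions remain open. Theorem~\ref{thm:reach} gives only a necessary condition for decidability, and we do not have a characterization for partially observable components. We also do not know whether Theorem~\ref{thm:spec} holds for all context-free specifications; by Theorem~\ref{thm:diag}, a proof would have to use more than non-regularity.

\end{document}
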